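# Harmless Teaching: One Example at a Time, or Almost All at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In pedagogical crowdsourcing, a worker loses bonus credits when his performance drops after a lesson. However, correct examples can make an honest Bayesian worker worse, and his answers do not identify the belief that decides whether they will. We ask which lessons are *harmless*, in that they lower the expected performance of no belief consistent with the observed error rates. We show that a harmless lesson exists. It consists of one example, drawn with a bias towards questions the worker already answers correctly. For the unrestricted hypothesis space and error rates bounded away from 0 and 1, we prove that this lesson is essentially unique. In particular, with $n$ ground truth examples, every rule that selects between 2 and $n-O(1)$ of them is harmful, however it randomizes. We also determine the best performance that a batch of size $1\ll m\ll n$ can guarantee.

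## KEYWORDS

Machine teaching; Crowdsourcing; Bayesian learners; Identifiability; Monotone learning

## 1 INTRODUCTION

Annotation tasks often require knowledge that crowd workers do not have. Yang, Xue and Gomes [14] address this with a pedagogical game, in which a teacher observes a student's answers, shows him a batch of labeled examples, and pays him for his improvement. Two features of this game put an honest student at risk:

- **Correct examples can hurt.** Suppose the student hesitates between a hypothesis that errs only on instance 1 and one that errs on instances 2 and 3. The true label of instance 1 moves him towards the worse hypothesis, and his reward is negative.
- **The belief is unidentifiable.** The student draws a fresh hypothesis for each question. His answers reveal how often he errs on each instance, but not which errors go together.

Can the teacher at least ensure that a lesson does no harm on average? Earlier work on teaching assumes that the prior is known [13] or approximately known [5], or bounds the total number of examples given to a black-box learner [4]. Work on monotone learning [2] and absolutely expedient learning [1, 9] does demand that no step hurt in expectation. There, however, the learning rule is being designed, whereas our teacher controls only the data.

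The closest negative results concern Bayesian inconsistency. Grünwald and Langford [6] show that many independently erring hypotheses can overtake a better one. Zhu and Srebro [16] find the exact worst-case limiting error of minimum description length rules, and Zhu, Ohannessian and Srebro [15] extend this analysis to PAC-Bayesian rules. We borrow the mechanism of [6]. These works treat large i.i.d. samples. We must defeat every selection rule, already at two examples, while matching every observed error rate exactly.

Our main contribution is a nearly complete description of harmless lessons. **We give a harmless lesson** $q^\star$, which the teacher can implement from a single answer (Theorem 3.1). **We prove that it is essentially unique.** A nonempty lesson that leaves at least $L$ examples unshown, and is at total variation distance $d$ from $q^\star$, adds $\Omega(d^2L)-O(1)$ expected mistakes for some consistent belief (Theorem 4.5). **We further compute the cost of batching.** For $1\ll m\ll n$, the best error guaranteed by $m$ examples tends to the average of $(1-e^{-\alpha p_x})/(1-e^{-\alpha})$ over the instances $x$, where $p_x$ is the error rate and $\alpha$ is the student's learnability (Theorem 4.7).

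## 2 GAME-THEORETIC MODEL OF A TEACHING STAGE

### 2.1 Beliefs and Rational Learning

We use the model of [14], with the $n$ ground truth instances $[n]$ as the feature space and all labelings as the hypothesis space. We identify a hypothesis with the set $h\subseteq[n]$ of instances it mislabels. Thus the target is $h^*=\emptyset$, and $\mathrm{err}(h)=|h|/n$. For a vector $a$, write $a(S)=\sum_{x\in S}a_x$ and $\bar a=a([n])/n$.

A *belief* $\rho$ is a distribution over hypotheses. Its *rates* are $p_x=\Pr_\rho(x\in h)$, its error is $\mathrm{err}(\rho)=\bar p$, and its performance is $1-\bar p$. Two beliefs are observationally equivalent exactly when their rates agree. We write $[p]$ for the class of beliefs with rates $p$.

Under the noise-tolerant likelihood of [14], with $0<\alpha<\infty$, each counterexample multiplies the relative weight of a hypothesis by $\lambda=e^{-\alpha}$. Learning from a set $S$ of examples therefore gives

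$$\rho_S(h)=\frac{\rho(h)\lambda^{|h\cap S|}}{Z_\rho(S)},\qquad Z_\rho(S)=\mathbb E_{h\sim\rho}\,\lambda^{|h\cap S|}.$$

Over several rounds, an example counts once each time it is shown.

**Table 1: Notation**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $\lambda$ | $e^{-\alpha}$ | $p_x$ | Error rate on $x$ |
| $\kappa$ | $1-\lambda$ | $z_x$ | $Z_\rho(\{x\})=1-\kappa p_x$ |

### 2.2 Formal Definition of Harm

**Definition 2.1 (Harm).** A *lesson* is a distribution $q$ over subsets of $[n]$. Its *harm* at rates $p\in(0,1)^n$ is

$$\mathrm{harm}(q)=\sup_{\rho\in[p]}\ \mathbb E_{S\sim q}\,\mathrm{err}(\rho_S)-\bar p .$$

The lesson is *harmless* if $\mathrm{harm}(q)\le0$.

The lesson may depend on the exact rates, so our lower bounds hold for practice stages of any length. Beliefs in [14] have full support. This restriction does not change the supremum, by continuity, since we can mix in a little of the *product belief*, which errs independently on each instance.

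With exact performance estimates and improvement ratio $\gamma$, the student's credit in [14] is $\min\{1,(\bar p-\mathrm{err}(\rho_S))/(\gamma\bar p)\}$. A harmful lesson thus gives some honest student a negative expected credit.

**Definition 2.2 (Flat Belief).** A belief with rates $a$ is *flat* if every $h$ in its support satisfies $\big||h|-n\bar a\big|<1$.

Flat beliefs exist for all rates, by systematic sampling [10]. Lay half-open intervals of lengths $a_x$ end to end, draw $U$ uniformly from $[0,1)$, and select the intervals that meet $U+\mathbb Z$. Learning does not enlarge the support, so

$$\mathrm{harm}(q)\ge-1/n\quad\text{for every lesson } q.\tag{1}$$

Hence no lesson can guarantee a substantial improvement, and harmlessness is almost the most one can ask.

We call rates *$\delta$-interior* if they lie in $[\delta,1-\delta]^n$. In Sections 4 and 5, $p$ is $\delta$-interior. All constants, including those in asymptotic notation, are positive and depend only on $\alpha$ and $\delta$ unless stated otherwise.

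## 3 ON TEACHER'S HARMLESS LESSONS

### 3.1 Existence: Confirm More than You Correct

Define the single-example lesson

$$q^\star(\{x\})=\frac{z_x}{n\bar z}.$$

It prefers the instances on which the student is usually right. By contrast, sampling in proportion to this student's posterior on the target, in the spirit of pedagogical sampling [12], uses the reciprocal weights $1/z_x$. The teacher does not need to estimate $p$ to follow $q^\star$.

> **Algorithm 1: Harmless Teaching**
>
> 1. Ask the student to label a uniformly random instance $x$.
> 2. If he is right, show $x$ with its label.
> 3. If he is wrong, show it with probability $\lambda$, and otherwise show nothing.

**Theorem 3.1.** *The lesson $q^\star$ is harmless. For every belief $\rho$, Algorithm 1 lowers the expected error by exactly $\kappa\operatorname{Var}_{h\sim\rho}(\mathrm{err}(h))$. After $t$ runs from a prior $\rho_0$, with repeated examples allowed,*

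$$\mathbb E\,\mathrm{err}(\rho_t)\le\frac{\ln(1/\rho_0(h^*))}{\alpha\lambda(t+1)}.$$

*Proof.* The weights of $q^\star$ cancel the partition functions:

$$\sum_x q^\star(\{x\})\,\rho_{\{x\}}(h)=\rho(h)\,\frac{1-\kappa\,\mathrm{err}(h)}{\bar z}.$$

Since $\bar z=1-\kappa\bar p$, the expected new error is $\bar p-\kappa\operatorname{Var}(\mathrm{err}(h))/\bar z$. Algorithm 1 shows $x$ with probability $z_x/n$. It therefore follows $q^\star$ with probability $\bar z$ and otherwise does nothing. This proves the first two claims.

In one run, $\ln\rho(h^*)$ grows in expectation by

$$\frac1n\sum_x z_x\ln\frac1{z_x}\ge\alpha\lambda\bar p,$$

because $z\ln(1/z)$ is concave and $z_x=(1-p_x)+p_x\lambda$. Summing over $t+1$ runs gives $\alpha\lambda\sum_{i=0}^t\mathbb E\,\mathrm{err}(\rho_i)\le\ln(1/\rho_0(h^*))$. The last term of the sum is the smallest. □

The expected belief takes a step of the replicator dynamics. The same classical variance identity underlies absolutely expedient learning rules [1, 9].

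### 3.2 Nearly Harmless Lessons

Let $d(q)$ be the total variation distance between $q$ and $q^\star$.

**Proposition 3.2.** *(a) If $q$ always shows one example, then $\mathrm{harm}(q)\le\kappa\, d(q)^2/(4\lambda^2)$. (b) If $q$ always shows at least $n-L$ examples, then $\mathrm{harm}(q)\le L/n$.*

*Proof.* (a) Let $s^2=\operatorname{Var}(\mathrm{err}(h))$. Showing $x$ changes the error by $-\kappa\operatorname{Cov}(\mathrm{err}(h),\mathbb 1\{x\in h\})/z_x$, which has absolute value at most $\kappa s/(2\lambda)$. Under $q^\star$ the mean change is at most $-\kappa s^2$. Under $q$ it is therefore at most $\kappa(d(q)s/\lambda-s^2)$. Maximize over $s$.

(b) Reweighting by a decreasing function of $|h\cap S|$ cannot raise the mean of $|h\cap S|$, and $0\le|h\setminus S|\le L$. □

## 4 ON STUDENT'S HIDDEN BELIEF

We now show that, apart from showing nothing, these are essentially the only two ways to limit harm. We hide two components in the student's belief. The worse component $\mu$ errs almost independently across instances, while the better component $\nu$ has strongly correlated errors. A single example cannot detect the correlation, but a batch favors $\mu$ on average. Lemma 4.2 handles small batches, Lemma 4.4 handles large ones, and Theorem 4.5 combines them.

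### 4.1 Small Batches: Two Examples Are Too Many

Let $\langle\cdot\rangle$ denote the fractional part. Given rates $a\in(0,1)^n$, draw independent uniform offsets $\theta_x\in[0,1)$ and put

$$h_u=\{x:\langle u-\theta_x\rangle<a_x\},\qquad f_J(u)=|h_u\cap J|-a(J).$$

Thus each instance owns an arc of length $a_x$ on a circle. The *arc belief* $\nu_\theta$ is the law of $h_U$ for uniform $U\in[0,1)$. It has rates $a$ for every $\theta$.

**Lemma 4.1.** *For every $J\subseteq[n]$ and $t>0$,*

$$\Pr\nolimits_\theta\Big(\sup_u|f_J(u)|>t\sqrt{|J|}\Big)\le4e^{-t^2/8}.$$

*For $t=6$ this is less than $0.05$.*

*Proof.* Assume $J\neq\emptyset$. We have

$$f_J(u)=\sum_{x\in J}\big(\langle u-\theta_x-a_x\rangle-\tfrac12\big)-\sum_{x\in J}\big(\langle u-\theta_x\rangle-\tfrac12\big).$$

Each sum evaluates a function of mean zero and total variation at most 2 at $|J|$ independent uniform points, namely $\langle\theta_x+a_x\rangle$ or $\theta_x$. Let $\Delta$ be the supremum distance between the empirical distribution function of these points and the uniform one. Koksma's inequality [8] bounds the absolute value of the sum by $2|J|\Delta$, for all $u$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that $\Pr(\Delta>s)\le2e^{-2|J|s^2}$. Apply it to both sums with $s=t/(4\sqrt{|J|})$. □

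**Lemma 4.2.** *There is a constant $c_1$ such that every lesson supported on nonempty sets satisfies*

$$\mathrm{harm}(q)\ge c_1d(q)^2-\mathbb E_q|S|/n .$$

*Proof.* Let $v$ be a vector with $|v_x|\le\epsilon\le\delta/2$. We choose $\epsilon$ in Step 2 and $v$ in Step 3. Let $\mu$ be the product belief with rates $p+v$, and let $\nu_\theta$ be the arc belief with rates $a=p-v$. Then $\rho=(\mu+\nu_\theta)/2$ lies in $[p]$. The mean posterior weight of $\mu$ is

$$w_S=\mathbb E_\theta\,\frac{Z_\mu(S)}{Z_\mu(S)+Z_{\nu_\theta}(S)}.$$

*Step 1: the error is governed by $w_S$.* Let $y\notin S$. Within $\mu$, its posterior rate is $p_y+v_y$. The posterior weights of the components and the posterior law of $U$ do not depend on $\theta_y$. Averaging over $\theta_y$ therefore gives the rate $p_y-v_y$ within $\nu_\theta$. So the mean posterior rate of $y$ is $p_y+(2w_S-1)v_y$. For $y\in S$ this expression is at most 1, while the true rate is nonnegative. Hence

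$$\mathbb E_\theta\,\mathrm{err}(\rho_S)\ge\bar p+(2w_S-1)\bar v-|S|/n.\tag{2}$$

*Step 2: every batch favors $\mu$.* We find constants $\epsilon\le c_0$ such that, for all admissible $v$,

$$2w_S-1\ge c_0\quad\text{whenever }|S|\ge2.\tag{3}$$

Put

$$Y_S=\frac{Z_{\nu_\theta}(S)}{\prod_{x\in S}(1-\kappa a_x)}=\int_0^1\prod_{x\in S}\frac{1-\kappa\mathbb 1\{x\in h_u\}}{1-\kappa a_x}\,du .$$

For fixed $u$, the factors are independent with mean 1. So $\mathbb EY_S=1$, and $\mathbb E[Y_S\mid\theta_x,\theta_y]=Y_{\{x,y\}}$ for distinct $x,y\in S$. If the arcs of $x$ and $y$ overlap in length $\ell$, then

$$Y_{\{x,y\}}=1+\frac{\kappa^2(\ell-a_xa_y)}{(1-\kappa a_x)(1-\kappa a_y)}.$$

With probability $\delta^2/4$, the two offsets are within circular distance $\delta^2/8$. In that case $\ell\ge\min(a_x,a_y)-\delta^2/8\ge a_xa_y+\delta^2/8$, and so $Y_{\{x,y\}}\ge1+\kappa^2\delta^2/8$. Now use conditional Jensen and the identity

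$$\frac1{1+Y}=\frac12-\frac{Y-1}4+\frac{(Y-1)^2}{4(1+Y)}.$$

They give a constant $c_0\le1/2$, independent of $\epsilon$, with

$$\mathbb E\frac1{1+Y_S}\ge\mathbb E\frac1{1+Y_{\{x,y\}}}\ge\frac12+c_0 .$$

Moreover,

$$\frac{Z_{\nu_\theta}(S)}{Z_\mu(S)}=Y_S\prod_{x\in S}\frac{z_x+\kappa v_x}{z_x-\kappa v_x}\le e^{2\epsilon|S|/\lambda}\,Y_S .$$

Therefore

$$w_S\ge e^{-2\epsilon|S|/\lambda}\big(\tfrac12+c_0\big).\tag{4}$$

For larger $S$ we use a second bound. The function $\ln(1-\kappa s)+\alpha s$ is strictly concave and vanishes at 0 and 1, so its minimum $g$ on $[\delta/2,1-\delta/2]$ is positive. Thus $Z_\mu(S)\ge\lambda^{(p+v)(S)}e^{g|S|}$. By Lemma 4.1, with probability at least $0.95$,

$$\frac{Z_\mu(S)}{Z_{\nu_\theta}(S)}\ge\exp\big((g-2\alpha\epsilon)|S|-6\alpha\sqrt{|S|}\big).$$

There is a constant $M_1$ such that this is at least 9 for all $\epsilon\le g/(4\alpha)$ and $|S|\ge M_1$. Then $w_S\ge0.95\cdot0.9>3/4$, which gives (3) for these sets. Finally, fix $\epsilon\le\min\{\delta/2,\,g/(4\alpha),\,c_0\}$ so small that (4) gives (3) for $2\le|S|<M_1$.

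*Step 3: exploiting the deviation from $q^\star$.* Let $T=\{x:q(\{x\})<q^\star(\{x\})\}$. Let $q_T$ and $q_T^\star$ be the total masses of the singletons in $T$. Then $d:=d(q)=q^\star_T-q_T$. Choose

$$v_x=\epsilon z_x\big(\mathbb 1\{x\in T\}-q_T^\star+d/2\big).$$

Then $|v_x|\le\epsilon$ and $\bar v=\epsilon\bar zd/2\ge\epsilon\lambda d/2$. For a singleton,

$$2w_{\{x\}}-1=-\kappa v_x/z_x=\kappa\epsilon\big(q_T^\star-d/2-\mathbb 1\{x\in T\}\big).$$

For $|S|\ge2$, (3) gives $2w_S-1\ge\kappa\epsilon(q_T^\star-d/2)$. Hence

$$\mathbb E_q(2w_S-1)\ge\kappa\epsilon(q^\star_T-d/2-q_T)=\kappa\epsilon d/2 .$$

By (2), some value of $\theta$ proves the lemma with $c_1=\kappa\lambda\epsilon^2/4$. □

### 4.2 Large Batches: Corrections Do Not Compensate

The loss $\mathbb E|S|/n$ in Lemma 4.2 accounts for mistakes corrected on the shown examples. We remove it by making both components flat, so that a mistake corrected in one place reappears in another. Write $j(S)=\min\{|S|,n-|S|\}$.

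**Lemma 4.3.** *There are constants $n_0,c_2,C_2$ such that the following hold for $n\ge n_0$ and all $(\delta/2)$-interior rates $a$.*

*(a) Some flat $\mu\in[a]$ satisfies $Z_\mu(S)\ge\lambda^{a(S)}e^{c_2j(S)}$ for all $S$.*

*(b) There is a random flat $\nu\in[a]$ such that each fixed $S$ with $j(S)\ge1$ satisfies $Z_\nu(S)\le\lambda^{a(S)}e^{C_2\sqrt{j(S)}}$ with probability at least $3/4$.*

*Proof.* (a) Let $k=\lfloor\delta(n-1)/2\rfloor$ and $\tau=k/(n-1)$. For large $n$ we have $\delta/4\le\tau\le\delta/2$. The rates $b_x=(a_x-\tau\bar a)/(1-\tau)$ lie in $[0,1]$, and $\bar b=\bar a$.

Draw $h'$ from a flat belief with rates $b$. Independently, choose $k$ disjoint pairs of instances uniformly at random. In each pair, independently with probability $1/2$, exchange the two membership bits of $h'$. Let $\mu$ be the law of the result $h$.

Exchanges preserve size, so $\mu$ is flat. A given pair is chosen with probability $k/\binom n2=2\tau/n$. The rate of $x$ is therefore

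$$b_x+\frac\tau n\sum_y(b_y-b_x)=a_x .$$

The claim follows from Jensen's inequality if $j(S)=0$, so let $j(S)\ge1$. Let $B$ count the chosen pairs that have exactly one member in $S$ and exactly one in $h'$. Given $h'$ and the pairs, $|h\cap S|$ is its conditional mean plus $B$ independent symmetric terms $\pm\frac12$. Averaging over these terms and then applying Jensen's inequality gives

$$Z_\mu(S)\ge\lambda^{a(S)}\cosh(\alpha/2)^{\mathbb EB}.$$

Let $s$ and $s'$ be the densities of $h'$ in $S$ and in its complement. The number $\mathrm{err}(h')$ lies between them, and it lies in $[\delta/4,1-\delta/4]$ for large $n$. So the fraction of pairs across $S$ that $h'$ separates is

$$s(1-s')+s'(1-s)\ge\mathrm{err}(h')(1-\mathrm{err}(h'))\ge\delta/8.$$

Hence $\mathbb EB\ge\frac{2\tau}n|S|(n-|S|)\frac\delta8\ge\delta^2j(S)/32$, which proves (a).

(b) We flatten an arc belief with rates $a$ by using a small reserve. Let $R$ be a uniformly random set of size $r=\lceil12\sqrt n/\delta\rceil\le n$, independent of $\theta$. Put $f=f_{[n]\setminus R}$.

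If $\sup|f|>6\sqrt n$, let $\nu$ be any flat belief in $[a]$. Otherwise define $\nu$ as follows. Draw $U$, take $h_U\setminus R$, and add a subset of $R$ drawn from a flat belief on $R$ with rates $a_x-f(U)/r$. These rates lie in $[0,1]$. Since $f$ has mean zero, $\nu$ has rates $a$. The reserve cancels the excess $f(U)$, so $\nu$ is flat.

Let $J$ be the smaller of $S$ and its complement, and let $j=|J|$. By Lemma 4.1 and Markov's inequality, with probability at least $1-0.1-\frac18>\frac34$ we have

$$\sup|f|\le6\sqrt n,\qquad\sup|f_{J\setminus R}|\le6\sqrt j,\qquad|J\cap R|\le8jr/n .$$

On this event every $h$ in the support of $\nu$ satisfies

$$\big||h\cap J|-a(J)\big|\le6\sqrt j+8jr/n=O(\sqrt j).$$

By flatness, the same bound holds for $S$ up to an additive 1. This proves (b). □

**Lemma 4.4.** *There are constants $c_3,M_2$ such that, if $n\ge n_0$ and $q$ always shows at most $n-L$ examples, then for all $M\ge M_2$,*

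$$n\cdot\mathrm{harm}(q)\ge c_3L\Big(\tfrac38\Pr\nolimits_q(j(S)\ge M)-2e^{-c_2M/2}\Big)-1 .$$

*Proof.* Put $c_3=\min\{\delta/2,c_2/(8\alpha)\}$. Choose an integer $M_2$ such that $e^{-c_2M_2/2}\le1/2$ and $C_2\sqrt j\le c_2j/4$ for $j\ge M_2$. Let

$$\omega=e^{-c_2M/2},\qquad D=c_3L,\qquad D'=\frac{\omega D}{1-\omega}\le2\omega D\le D .$$

Take $\mu$ from Lemma 4.3(a) with rates $p_x+D/n$, and $\nu$ from Lemma 4.3(b) with rates $p_x-D'/n$. Then $\rho=\omega\mu+(1-\omega)\nu$ lies in $[p]$. Let $W_S$ be the posterior weight of $\mu$. Both components are flat, so for every $S$,

$$n\cdot\mathrm{err}(\rho_S)\ge n\bar p+D(W_S-2\omega)-1.\tag{5}$$

Suppose $|S|\le n-L$ and $j=j(S)\ge M$. Note that $L|S|/n\le j$. With probability at least $3/4$,

$$\ln\frac{Z_\mu(S)}{Z_\nu(S)}\ge c_2j-\frac{2\alpha D|S|}n-C_2\sqrt j\ge\frac{c_2j}2\ge\ln\frac1\omega ,$$

and then $W_S\ge1/2$. Averaging (5) over $S$ and $\nu$ proves the lemma. □

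### 4.3 Uniqueness: There Is No Other Way

**Theorem 4.5.** *There are constants $c,C$ such that, for every integer $L\ge1$, every lesson with $1\le|S|\le n-L$ almost surely satisfies*

$$n\cdot\mathrm{harm}(q)\ge c\,d(q)^2L-C .$$

*Proof.* Let $H=n\cdot\mathrm{harm}(q)+1$, which is nonnegative by (1). By enlarging $C$, we may assume $L\ge\max\{n_0,M_2\}$.

For $M_2\le M\le L$, the event $|S|\ge M$ implies $j(S)\ge M$. Lemma 4.4 then gives

$$\Pr(|S|\ge M)\le\frac{8H}{3c_3L}+6e^{-c_2M/2}.$$

For $M>L$ use the bound at $L$, and for $M<M_2$ use the bound 1. Summing over $M=1,\dots,n$ gives

$$\frac{\mathbb E|S|}n\le\frac{8H}{3c_3L}+O\Big(\frac1n\Big)+6e^{-c_2L/2}=O\Big(\frac{H+1}L\Big).$$

Lemma 4.2 now yields $c_1d(q)^2\le H/n+\mathbb E|S|/n=O((H+1)/L)$, which is the claim. □

By Proposition 3.2, neither the square nor the factor $L$ can be improved. Excluding the empty set loses nothing, since conditioning on $S\ne\emptyset$ preserves the sign of the harm.

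**Corollary 4.6.** *(a) There is a constant $C'$ such that, for $2\le m\le n-C'$, the least harm of a lesson with $m$ examples is $\Theta(1-m/n)$. No lesson whose sizes all lie in this range is harmless.*

*(b) A harmless lesson with $1\le|S|\le n/2$ has $d(q)=O(n^{-1/2})$.*

*(c) Such a lesson can be harmless for two learnabilities $\alpha\ne\alpha'$ only if $\frac1n\sum_x|p_x-\bar p|=O(n^{-1/2})$, where the constant also depends on $\alpha'$.*

*Proof.* For (a), a lesson without singletons has $d(q)=1$. Apply Theorem 4.5 and Proposition 3.2(b). For (b), take $L=\lceil n/2\rceil$. For (c), the two versions of $q^\star$ are at distance $\frac{|\kappa-\kappa'|}{2n\bar z\bar z'}\sum_x|p_x-\bar p|$. Apply (b) to both. □

### 4.4 Magnitude: The Exact Cost of a Batch

Let $V_m(p)$ be the least worst-case expected error over lessons with exactly $m$ examples. Put

$$\Phi(s)=\frac{1-\lambda^s}{1-\lambda},\qquad\bar\Phi=\frac1n\sum_x\Phi(p_x)>\bar p .$$

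The function $\Phi$ appears in Catoni's PAC-Bayesian bound [3], and our upper bound adapts his change of measure.

**Theorem 4.7.** *For $2\le m\le n$,*

$$\bar\Phi-O\Big(\sqrt{\tfrac{\ln m}m}\Big)-\frac mn\ \le\ V_m(p)\ \le\ \bar\Phi .$$

*The lesson $q(S)\propto\lambda^{p(S)}$ on sets of size $m$ guarantees the upper bound.*

*Proof. Upper bound.* Let $\sigma_k$ denote the $k$-th elementary symmetric polynomial, and put

$$\Lambda=\sigma_m(\lambda^{p_1},\dots,\lambda^{p_n}),\qquad A_k=\sum_{|S|=m}\lambda^{|S\cap[k]|}.$$

By symmetry, $A_k/\binom nm=\sigma_k(y)/\binom nk$, where $y$ has $m$ entries $\lambda$ and $n-m$ entries 1. Newton's inequalities [7] state that $\sigma_k(y)/\binom nk$ is log-concave in $k$. So the piecewise linear interpolation $F$ of $\ln A_k$ is concave. It is also strictly decreasing.

Fix $\rho\in[p]$, and let $P=\mathbb E_q\,\rho_S$. Jensen's inequality gives $Z_\rho(S)\ge\lambda^{p(S)}$, so $P(h)\le\rho(h)A_{|h|}/\Lambda$. Hence

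$$0\le\mathrm{KL}(P\,\|\,\rho)\le\mathbb E_PF(|h|)-\ln\Lambda\le F(\mathbb E_P|h|)-\ln\Lambda .$$

Next, $\lambda^{p_x}=1-\kappa\Phi(p_x)$. Moving two nonnegative arguments apart with their sum fixed cannot increase $\sigma_m$. Do this within $[\lambda,1]$ until at most one argument is interior. Writing $n\bar\Phi=k+s$ with $k$ an integer and $0\le s<1$, we get

$$\Lambda\ge(1-s)A_k+sA_{k+1}\ge e^{F(n\bar\Phi)}.$$

Thus $F(\mathbb E_P|h|)\ge F(n\bar\Phi)$, and so $\mathbb E_P|h|\le n\bar\Phi$.

*Lower bound.* We may assume that $m$ exceeds a large constant. Put

$$t=\sqrt{8\ln m},\qquad\epsilon=\frac{t\sqrt m+2+2\alpha^{-1}\ln m}m<\delta .$$

Let $\mu$ be the product belief with rates $a_x=\Phi(p_x-\epsilon)$. Let $\nu_\theta$ be the arc belief with rates $(mp_x-a_x)/(m-1)$, which are within $2/m$ of $p_x$. Then $\rho=\frac1m\mu+(1-\frac1m)\nu_\theta$ lies in $[p]$.

Fix $S$ of size $m$. We have $Z_\mu(S)=\lambda^{p(S)-\epsilon m}$. By Lemma 4.1, with probability at least $1-4/m$,

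$$Z_{\nu_\theta}(S)\le\lambda^{p(S)-2-t\sqrt m}=Z_\mu(S)/m^2 .$$

On this event $\mu$ has posterior weight at least $1-1/m$. Learning leaves the rates of $\mu$ outside $S$ unchanged, so

$$\mathbb E_\theta\,\mathrm{err}(\rho_S)\ge\bar a-m/n-5/m .$$

Finally, $\bar a\ge\bar\Phi-\alpha\epsilon/\kappa$ because $\Phi'\le\alpha/\kappa$. Average over any lesson. □

## 5 ILLUSTRATION AND ROBUSTNESS

**Size of the Effect.** Table 2 evaluates the limit in Theorem 4.7 for constant rates, using the learnabilities and initial performances of [14]. These are worst-case values over all labelings, and they do not describe the ten-hypothesis task simulated there. The lesson $q^\star$ always preserves the initial performance in expectation. With a batch, the strongest learners have the most to lose.

**Table 2: Best guaranteed expected performance when $1\ll m\ll n$**

| Initial performance | 0.546 | 0.714 | 0.808 | 0.904 |
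|---|---|---|---|---|
| $\alpha=0.4$ | 0.496 | 0.672 | 0.776 | 0.886 |
| $\alpha=1.2$ | 0.399 | 0.584 | 0.706 | 0.844 |
| $\alpha=3$ | 0.217 | 0.394 | 0.539 | 0.737 |

**Effects of Memory.** Remembering earlier rounds does not remove the obstacle. Suppose the true prior is the product belief with rates $p$, and the set $O$ has been revealed. Replace its factor on $[n]\setminus O$ by any belief with the same rates. All answers so far keep the same law, and new examples act only on this factor. A teacher who shows only new examples, and must be harmless for every prior after every history, is therefore subject to Theorem 4.5 on $[n]\setminus O$ in every round.

**Effects of a Grain of Truth.** Suppose the teacher also knows that $\rho(h^*)\ge\xi$, where $0<\xi\le\delta/2$. For large $n$, every size in the range

$$2\le m\le\min\{n/2,\ \alpha^{-1}\ln(1/\xi)-O(1)\}$$

remains harmful. Indeed, Corollary 4.6(a) at rates $p/(1-\xi)$ supplies a belief that suffers constant harm. Mixing in mass $\xi$ at $h^*$ restores the rates $p$ and lowers each posterior error by at most $\xi\lambda^{-m}$.

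The logarithmic term has the right order. For a uniform batch of size $m$, Maclaurin's inequality [7] gives $\mathbb E_S\lambda^{|h\cap S|}\le(1-\kappa\,\mathrm{err}(h))^m$. Since $Z_\rho(S)\ge\xi$, the mean posterior satisfies $P(h)\le\rho(h)e^{-\kappa m\,\mathrm{err}(h)}/\xi$. Then $\mathrm{KL}(P\|\rho)\ge0$ gives $\mathrm{err}(P)\le\ln(1/\xi)/(\kappa m)$. So this batch is harmless once $m\ge\ln(1/\xi)/(\kappa\bar p)$.

**Effects of the Hypothesis Space.** For fixed $m$, a known hypothesis space of size $n^{O(m)}$ already forces the value $V_m(p)$. By the minimax and Carathéodory theorems, a random choice among at most $\binom nm+1$ beliefs forces this value against every batch. By Carathéodory's theorem again, each of these beliefs can be supported on at most $2\binom nm+n+1$ hypotheses without changing its rates or any of the linear quantities $Z_\rho(S)$ and $Z_\rho(S)\,\mathrm{err}(\rho_S)$ with $|S|=m$.

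## 6 CONCLUSION & FUTURE WORK

A teacher who cannot identify a student's belief can still protect him from an expected loss of performance. She shows one example at a time, always confirms a right answer, and corrects a wrong answer only with probability $e^{-\alpha}$. Without further knowledge of the belief, essentially the only alternative is to reveal almost the whole ground truth. When examples come in batches, a fall in performance is therefore consistent with honest and perfectly rational learning.

Two questions remain open. The first is the exact value of $V_m(p)$ for small $m$, starting with $m=2$. The second is whether larger batches become harmless when the student answers several questions with the same hypothesis, which would reveal some of the correlations that our constructions hide.
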